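# Bitruss and Tip Decomposition over Bipartite Graphs under Local Differential Privacy with Near-Optimal Worst-Case Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In bipartite graphs, common neighbor counts are combined into butterfly counts, and butterfly counts drive the bitruss and tip decompositions. Under edge local differential privacy (edge LDP), a single common neighbor count can be estimated well. A decomposition, however, needs the counts of all pairs, in a graph that changes in response to earlier noisy answers.

For $\varepsilon\le1$ and $n$-vertex bipartite graphs, we give pure $\varepsilon$-edge LDP protocols that, with high probability, estimate all bitruss numbers within $\tilde O(n/\varepsilon^3)$ and all tip numbers within $\tilde O(n^2/\varepsilon^4)$, with no multiplicative loss. For constant $\varepsilon$, these errors are optimal up to polylogarithmic factors in the worst case over $n$-vertex graphs, even against a trusted curator who releases just one number.

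Both results follow from a protocol that maintains all walk counts of any fixed length $k$ under adaptively chosen deletions. For constant $\varepsilon$, its error is $\tilde O(\sqrt n)$ for $k=2$ and $\tilde O(n^{k-2})$ for $k\ge3$, which is optimal in the same sense. The protocols use polynomial time and $O(n^2)$ rounds.

## 1 Introduction

Communities in user–item and author–paper networks are usually described through *butterflies*, the copies of $K_{2,2}$. Two vertices with $c$ common neighbors share $\binom c2$ butterflies. The *bitruss decomposition* repeatedly removes an edge that lies in the fewest butterflies, and the *tip decomposition* does the same with vertices [2, 3, 4]. Each produces a hierarchy of increasingly dense subgraphs.

The edges of such networks are often sensitive. Under edge LDP [5], each vertex keeps its neighbor list and sends only randomized messages. He, Wang, Zhang, Lin and Zhang [1] studied common neighbor estimation in this model, as a building block for tasks such as community search and biclique counting. Their algorithms spend the whole privacy budget on one pair of vertices.

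We ask whether one budget can pay for an entire decomposition. One edge can change a bitruss number by about $n/2$, so even a trusted curator has worst-case error $\Omega(n)$ on a single number. We show that a local protocol attains this error, up to polylogarithmic factors, on all edges at once.

**Challenges.** There are three obstacles.

- *Challenge 1: errors add up.* The butterfly count of an edge is essentially a sum of up to $n$ common neighbor counts. Releasing all common neighbor counts requires error $\Omega(\sqrt n)$ (Theorem 4). A term-by-term bound therefore gives only $n^{3/2}$.
- *Challenge 2: peeling reacts to the noise.* Each deletion is chosen from noisy estimates. The remaining graph is thus correlated with all earlier noise, and there are too many deletions to split the budget among them.
- *Challenge 3: the local sums are very sensitive.* A vertex must report polynomially many adaptively chosen sums over its neighbors. Each has sensitivity of order $n$, which is already the target error.

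**Our approaches.** For Challenge 1, we estimate a product of two private matrices from both sides, so that first-order noise cancels. The remaining error is small in every fixed direction, and so it averages out when summed over a neighborhood.

For Challenge 2, we write the current graph as a sum of $O(\log n)$ increments. Each increment is measured with fresh noise after it has been determined. The costs of these measurements to any one edge add up to a single budget.

For Challenge 3, we show that all the sums requested from a vertex are short linear combinations of the rows of one public matrix. We then build a responder that answers adaptive queries of this form.

**Contributions.**

- We maintain all walk counts of any fixed length under adaptive deletions with pure edge LDP (Theorem 2). The errors are $\tilde O(\sqrt n/\varepsilon^2)$ for length 2 and $\tilde O(n^{k-2}/\varepsilon^k)$ for length $k\ge3$.
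- We obtain the bitruss and tip decompositions with additive errors $\tilde O(n/\varepsilon^3)$ and $\tilde O(n^2/\varepsilon^4)$ (Theorem 3). We know of no earlier near-optimal guarantee for either problem, in the local or the central model.
- For constant $\varepsilon\le1$, we show that all these bounds are optimal up to polylogarithmic factors as functions of $n$ (Theorem 4). We do not claim optimality on sparse graphs, in $\varepsilon$, or in the number of rounds.

## 2 Preliminary

### 2.1 Problem definition

Let $G$ be a graph on a public set of $n\ge2$ vertices, with symmetric adjacency matrix $A$. If $G$ is bipartite, its layers $U$ and $L$ are public. Vertex $u$ knows its neighbor list $A(u,\cdot)$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\max}$ for the largest absolute entry, $\circ$ for the entrywise product, and $e_v$ for a coordinate vector. Throughout, $\varepsilon\in(0,1]$ is the privacy budget and $\beta\in(0,1/2]$ is the failure probability. The notation $\tilde O$ hides powers of $\log(n/(\varepsilon\beta))$. In statements about $m$ queries it also hides powers of $\log m$.

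**Definition 1 (Edge LDP).** All messages are public. A message of $u$ may depend on its neighbor list, on earlier messages, and on private randomness that $u$ may keep between rounds. The *likelihood* of a transcript at $u$ is the probability, or density, that $u$ sends its messages in that transcript when all other messages are as recorded. A protocol satisfies $\varepsilon$-edge LDP if, for every vertex and transcript, flipping one bit of the neighbor list changes this likelihood by a factor of at most $e^\varepsilon$.

Suppose a vertex runs several subroutines with independent randomness, and their queries are functions of the public transcript. Then their likelihoods multiply, so their budgets add. Since an edge appears in two lists, an $\varepsilon$-edge LDP protocol is $2\varepsilon$-edge differentially private in the central model.

**Definition 2 (Bitruss and tip numbers).** Let $G$ be bipartite. The *bitruss number* of an edge is the largest $b$ such that the edge belongs to a subgraph in which every edge lies in at least $b$ butterflies. The *tip number* of $u\in U$ is the largest $b$ for which there is a set $U'\subseteq U$ containing $u$ such that every vertex of $U'$ lies in at least $b$ butterflies of $G[U'\cup L]$.

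A private algorithm cannot list the edges. It therefore labels every pair in $U\times L$, and we require accuracy on the pairs that are edges. Each vertex can then look up its own edges.

**Definition 3 (Deletion process).** Let $S_t$ be the public symmetric $0/1$ matrix of *live* pairs after step $t$. We set $S_0=0$. Step 1 makes all pairs of distinct vertices live. In each later step, an adversary who knows $G$ and the transcript deletes one live pair, which need not be an edge. Put $A_t=A\circ S_t$, so that $A_0=0$ and $A_1=A$. There are at most $n^2$ steps.

**Problem statement.** Under $\varepsilon$-edge LDP, estimate all entries of $A_t^k$ after every step, and use these estimates to compute all bitruss and tip numbers. The off-diagonal entries of $A_t^2$ are the common neighbor counts.

### 2.2 Warm up

**Randomized response [6].** Flip a bit with probability $p=1/(1+e^\varepsilon)$, subtract $p$, and divide by $1-2p$. This report is $\varepsilon$-private and unbiased, and its absolute value is at most $2/\varepsilon$.

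**Concentration.** We use two standard facts [7, Chapter 2 and Theorem 4.4.5]. Each holds with probability at least $1-\beta$.

- **(F1)** Let the $\xi_i$ be independent and centered, each either bounded by $M$ or Gaussian with standard deviation at most $M$. For fixed $c$, we have $|\sum_i c_i\xi_i|\le M\|c\|\sqrt{2\ln(2/\beta)}$.
- **(F2)** An $n\times n$ matrix with independent centered entries bounded by $M$ has operator norm $O(M\sqrt n+M\sqrt{\ln(2/\beta)})$.

**Sparse input noise.** Zou [8] showed that rarely perturbing the input turns a curvature bound on the log-likelihood into pure privacy. We need a version of this principle in which curvature is bounded only where the slope is small.

For $\gamma\in(0,1/2]$, let $\mathcal S(\varepsilon,\gamma)$ be the following distribution on $\mathbb Z$. With probability $1-\gamma$ it returns $0$. Otherwise it samples from $\pi(j)=\tanh(\varepsilon/8)e^{-\varepsilon|j|/4}$. Put
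$$\Lambda=\ln\frac{12}{\gamma\varepsilon^2},\qquad \rho(\varepsilon,\gamma)=\frac{\varepsilon^2}{16\Lambda}.$$

**Lemma 1.** Let $f=e^\ell$ be bounded, with $\ell:\mathbb R\to\mathbb R$ twice continuously differentiable. Suppose $\ell''\ge-\rho(\varepsilon,\gamma)$ wherever $|\ell'|\le\varepsilon$. For $h\sim\mathcal S(\varepsilon,\gamma)$, the numbers $\mathbb Ef(h)$ and $\mathbb Ef(1+h)$ are within a factor $e^\varepsilon$ of each other.

*Proof.* By the reflection $x\mapsto1-x$, it suffices to show that $\mathbb Ef(1+h)\le e^\varepsilon\mathbb Ef(h)$. Let $F(x)=\sum_j\pi(j)f(x+j)$. Then $F(1)\le e^{\varepsilon/4}F(0)$, so we are done if $f(1)\le e^\varepsilon f(0)$.

Otherwise $\ell'>\varepsilon$ somewhere in $(0,1)$. To fall from $\varepsilon$ to $3\varepsilon/4$, the slope needs an interval of length at least $\varepsilon/(4\rho)=4\Lambda/\varepsilon$. Let $r=\lceil2\Lambda/\varepsilon\rceil$. Since $r+1\le4\Lambda/\varepsilon$, we have $\ell'\ge3\varepsilon/4$ on $[1,r+1]$. Hence
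$$F(0)\ge\pi(r+1)f(r+1)\ge\tanh(\varepsilon/8)\,e^{-\varepsilon/4}\,e^{\varepsilon r/2}f(1).$$
Now $e^{\varepsilon r/2}\ge12/(\gamma\varepsilon^2)$, $\tanh(\varepsilon/8)\ge\varepsilon/9$ and $e^{3\varepsilon/4}-1\ge3\varepsilon/4$. It follows that $\gamma(e^\varepsilon-e^{\varepsilon/4})F(0)\ge f(1)$. Therefore
$$\mathbb Ef(1+h)\le f(1)+\gamma e^{\varepsilon/4}F(0)\le\gamma e^\varepsilon F(0)\le e^\varepsilon\mathbb Ef(h).\qquad\square$$

In the next two lemmas and in Section 3, one vertex holds $y\in\{0,1\}^n$. Its queries are public, and they may be chosen adaptively by someone who knows $y$.

**Lemma 2 (Gaussian channel).** Suppose the queries $g_1,g_2,\ldots\in\mathbb R^n$ always satisfy $\sum_i g_i(w)^2\le\Gamma^2$ for every $w$. There is an $\varepsilon$-private mechanism with the following property. Conditioned on an event of probability at least $1-\beta$ that is determined before the first query, each answer is $\langle g_i,y\rangle$ plus fresh $N(0,\sigma^2)$ noise, where $\sigma=\tilde O(\Gamma/\varepsilon)$.

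*Proof.* Let $\gamma=\beta/n$ and $\sigma^2=\Gamma^2/\rho(\varepsilon,\gamma)$. Draw $h\in\mathbb Z^n$ once, with independent $\mathcal S(\varepsilon,\gamma)$ entries, and answer $\langle g_i,y+h\rangle+N(0,\sigma^2)$. The event is $h=0$.

For privacy, fix a transcript, a coordinate $w$, and the other entries of $h$. The density is bounded, and its logarithm is a quadratic in $y_w+h_w$ with second derivative $-\sum_ig_i(w)^2/\sigma^2\ge-\rho(\varepsilon,\gamma)$. Apply Lemma 1 and average over the other entries. $\square$

The second primitive charges a coordinate only for the tests that fire. This way of accounting comes from Kaplan, Mansour and Stemmer [9].

**Lemma 3 (Threshold tests).** Let $K\ge1$. There is an $\varepsilon$-private mechanism that receives up to $m$ tests $(g,\theta)\in[-1,1]^n\times\mathbb R$ and reports whether each one *fires*. It stops once $\sum_{\text{fired}}g(w)^2>K$ for some $w$. With probability at least $1-\beta$, every test that fires has $\langle g,y\rangle\ge\theta-\tau$, and every other answered test has $\langle g,y\rangle\le\theta+\tau$. Here $\tau=\tilde O(\sqrt K/\varepsilon)$.

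*Proof.* Let $b=\lceil\log_2n\rceil$ and $\mathcal C=\{\pm2^{-i}:0\le i\le b\}$. Round $g(w)$ toward zero to a multiple of $2^{-b}$. Its binary expansion writes it as the sum of a set $\mathcal C_g(w)\subseteq\mathcal C$, where $|c|\le|g(w)|$ for all $c\in\mathcal C_g(w)$. Set
$$\varepsilon'=\frac{\varepsilon}{|\mathcal C|},\qquad\gamma=\frac{\beta}{2n|\mathcal C|},\qquad\rho'=\rho(\varepsilon',\gamma),\qquad\eta=\frac{\rho'}{2\varepsilon'\sqrt K}.$$
For each $c\in\mathcal C$, make a copy $y_{w,c}$ of $y_w$. Draw independent $h_{w,c}\sim\mathcal S(\varepsilon',\gamma)$ once. A test fires with probability $1/(1+e^{-\eta(V-\theta)})$, where
$$V=\sum_w\sum_{c\in\mathcal C_g(w)}c\,(y_{w,c}+h_{w,c}).$$

*Accuracy.* With probability at least $1-\beta/2$ we have $h=0$, and then $|V-\langle g,y\rangle|\le1$. In that case each test errs with probability at most $\beta/(2m)$, for $\tau=1+\ln(2m/\beta)/\eta$.

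*Privacy.* Fix a transcript and a copy $(w,c)$, and fix the other copies and their noise. Let $\ell$ be the log-likelihood as a function of $y_{w,c}+h_{w,c}$. Consider the tests with $c\in\mathcal C_g(w)$. Let $p_i$ be their firing probabilities, and let $N$ be the number of them that fired. The stopping rule gives $c^2N\le K+1\le2K$. We have $\ell'=\eta c(N-\sum_ip_i)$ and
$$\ell''=-\eta^2c^2\sum_ip_i(1-p_i)\ \ge\ -\eta^2c^2\sum_ip_i\ =\ -\eta^2c^2N+\eta c\,\ell'.$$
Where $|\ell'|\le\varepsilon'$, this is at least $-2K\eta^2-\eta\varepsilon'\ge-\rho'$, because $\rho'\le\varepsilon'^2$. By Lemma 1, flipping one copy costs $\varepsilon'$. Flipping $y_w$ flips $|\mathcal C|$ copies, so it costs $\varepsilon$. $\square$

## 3 A responder for adaptive queries

This section addresses Challenge 3. Let $R$ be a public matrix with $n$ columns. Rows may be appended adaptively, provided that every column always has norm at most $\Gamma$. For $g$ in the row space of $R$, define
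$$\|g\|_R=\min\{\|p\|:R^\top p=g\}.$$

If $R$ and the queries were fixed, the vertex could publish $Ry$ with Gaussian noise, as in the matrix mechanism [10]. An adaptive query, however, can align with that noise. We therefore test each answer and correct it when necessary, as in [11, 12].

Corrections cost privacy. To control this cost, we split each query into levels. Level $j$ has dimension less than $2^j$ and needs at most $2^j$ corrections. Each of them costs $O(2^{-j})$ per coordinate in a weighted average, and the weights turn this average into a bound for every coordinate.

**The Respond algorithm.** By rescaling, assume that $\Gamma=1$ and that the query is $R^\top p$ with $\|p\|\le1$. The minimizing $p$ is computed from public data. When $R$ grows, all stored coefficient vectors are padded with zeros.

Let $J=\lceil\log_2(2n^2)\rceil$. The state is public. It consists of:

- weights $\omega_w$, initially $1$, which define $Q(p)=\sum_w\omega_w(R^\top p)_w^2$;
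- for each $j=1,\dots,J$, an orthonormal set $B_j$, initially empty, and a vector $\hat s_j\in\operatorname{span}B_j$, initially zero.

The vertex runs a Gaussian channel with norm bound $\sqrt J$, and threshold tests with $K=\log_2(2n)$. Each has budget $\varepsilon/2$ and failure probability $\beta/3$. The step size $a$ is fixed in the proof below.

> **Algorithm 1: Respond$(p)$**
>
> 1. Set $p_1=p$. For $j=1,\dots,J$:
>    - Let $p_{j+1}$ be the component of $p_j$ orthogonal to $B_j$.
>    - If $Q(p_{j+1})>2n/2^j$, add $b=p_{j+1}/\|p_{j+1}\|$ to $B_j$, obtain the Gaussian answer $x$ to the query $R^\top b$, add $xb$ to $\hat s_j$, and reset $p_{j+1}=0$.
>    - Set $q_j=p_j-p_{j+1}$.
> 2. For each $j$ and each $q\in\{q_j,-q_j\}$, run the test $(R^\top q,\ \langle q,\hat s_j\rangle+2a)$. If it fires, add $aq$ to $\hat s_j$, multiply each $\omega_w$ by $1+(R^\top q)_w^2$, and return to Line 1.
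> 3. Return $\sum_j\langle q_j,\hat s_j\rangle$.
>
> Abort, and answer $0$ from then on, if $\sum_w\omega_w>2n$, if more than $2^{J+1}$ tests have fired, or if the test mechanism stops.

**Theoretical analysis for Respond.**

**Theorem 1.** Respond is $\varepsilon$-private. With probability at least $1-\beta$, it answers each of $m$ adaptive queries $g$ in the row space of the current $R$ with error at most $\tilde O(\Gamma\|g\|_R/\varepsilon)$.

*Proof.* We work in the rescaled setting.

*Privacy.* Bessel's inequality gives
$$\sum_{b\in B_j}(R^\top b)_w^2\le\|Re_w\|^2\le1\quad\text{for all }j,w.\tag{1}$$
So the Gaussian queries obey their norm bound. Also $q_j\in\operatorname{span}B_j$ and $\|q_j\|\le\|p_j\|\le1$, so every test vector lies in $[-1,1]^n$. The algorithm reads $y$ only through Lemmas 2 and 3, and is therefore $\varepsilon$-private.

*Size of the levels.* Until an abort, $\sum_w\omega_w\le2n$. Each $b\in B_j$ had $Q(b)>2n/2^j$ when it was added, and weights never decrease. By (1), $\sum_{b\in B_j}Q(b)\le2n$. Hence
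$$|B_j|<2^j.\tag{2}$$
We have $Q(p_1)\le2n$, and Line 1 ensures $Q(p_{j+1})\le2n/2^j$. Thus $Q(p_j)\le4n/2^j$ for all $j$. Whenever a test is run, the weights have not changed since Line 1, so
$$Q(q_j)\le2Q(p_j)+2Q(p_{j+1})\le12n/2^j.\tag{3}$$

*The good event.* There are at most $2^{J+1}$ Gaussian queries and at most $2J(m+2^{J+1})$ tests. So with probability at least $1-\beta$, all Gaussian answers have error at most some $\nu=\tilde O(1/\varepsilon)$, and all tests are correct within $\tau=\tilde O(1/\varepsilon)$. Assume this event, and take
$$a=\max\{\tau,\ \nu\sqrt{12J}\}.$$

*Number of corrections.* Define
$$\Phi_j=\sum_{b\in B_j}\langle b,Ry-\hat s_j\rangle^2.$$
Appending rows to $R$ leaves $\Phi_j$ unchanged. Adding a vector to $B_j$ raises it by at most $\nu^2$. If a test at level $j$ fires, then $\langle q,Ry-\hat s_j\rangle\ge a$, and the update lowers $\Phi_j$ by at least $2a^2-a^2\|q\|^2\ge a^2$. By (2), at most $2^j\nu^2/a^2\le2^j/(12J)$ tests fire at level $j$.

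*No abort occurs.* The bound just proved shows that fewer than $2^{J+1}$ tests fire in total. A test that fires at level $j$ raises $\sum_w\omega_w$ by exactly $Q(q_j)$. By (3), the total increase up to and including any update is at most
$$\sum_{j=1}^J\frac{2^j}{12J}\cdot\frac{12n}{2^j}=n.$$
Thus $\sum_w\omega_w\le2n$ continues to hold. Since $1+x\ge2^x$ on $[0,1]$, every coordinate satisfies
$$\sum_{\text{fired}}(R^\top q)_w^2\le\log_2\omega_w\le K.$$
So the test mechanism never stops.

*Error.* At Line 3, neither test has fired at any level in the last pass. Hence $|\langle q_j,Ry-\hat s_j\rangle|\le3a$ for every $j$. We have $p=\sum_jq_j+p_{J+1}$, and
$$|\langle p_{J+1},Ry\rangle|\le\sqrt n\,\|R^\top p_{J+1}\|\le\sqrt{nQ(p_{J+1})}\le1.$$
The error is at most $3aJ+1=\tilde O(1/\varepsilon)$. $\square$

## 4 Multiple-round decomposition

### 4.1 A double-source estimator for matrix products

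**Increments.** We use the binary decomposition of time from continual counting [13]. For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Let $\mathcal I(t)$ consist of the nonzero terms of the sequence $t,\ t^-,\ (t^-)^-,\dots$ Define
$$Z_t=S_t-S_{t^-},\qquad D_t=A\circ Z_t=A_t-A_{t^-}.$$
Then $S_t=\sum_{i\in\mathcal I(t)}Z_i$ and $A_t=\sum_{i\in\mathcal I(t)}D_i$.

Let $H=\lfloor\log_2n^2\rfloor+1$. We have $|\mathcal I(t)|\le H$, and each step lies in at most $H$ of the intervals $(i^-,i]$. A pair changes status at most twice, so
$$\text{for each }(u,v),\text{ at most }2H\text{ steps }t\text{ have }Z_t(u,v)\ne0.\tag{4}$$

**Noisy increments.** At step $t$, for each $v$ with $Z_t(u,v)\ne0$, vertex $u$ publishes two independent randomized responses for $A(u,v)$. Each has budget $\varepsilon/(12H)$. Multiplying them by $Z_t(u,v)$ gives public matrices $X_t$ and $X'_t$, which are zero wherever $Z_t$ is zero.

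Given the past, the entries of $X_t$ and $X'_t$ are independent and bounded by $M=24H/\varepsilon$, and both matrices have mean $D_t$. Put
$$\hat A_t=\sum_{i\in\mathcal I(t)}X_i,\qquad\hat A_0=0.$$

**The estimator.** Let $s=t^-$ and $r\in\{s,t\}$. An entry $(D_tA_r)(u,w)$ can be estimated from either endpoint.

- Vertex $w$ can evaluate $(X'_tA_r)(u,w)$. This is the query $v\mapsto X'_t(u,v)S_r(v,w)$ on its list.
- Vertex $u$ can evaluate $(D_t\hat A_r)(u,w)$. This is the query $v\mapsto Z_t(u,v)\hat A_r(v,w)$ on its list.

Each vertex publishes all these values through one Gaussian channel, with budget $\varepsilon/3$ and failure probability $\beta/(6n)$. By (4), over the whole process the squared coefficients on any one bit sum to at most
$$4HnM^2+4Hn(HM)^2\le8H^3M^2n.$$
So Lemma 2 applies with $\sigma=\tilde O(\sqrt n/\varepsilon^2)$.

Write $[\,\cdot\,]$ for the published matrices. The curator forms
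$$P_{t,r}=[X'_tA_r]+[D_t\hat A_r]-X'_t\hat A_r.\tag{5}$$
The double-source estimator of [1] averages the two one-sided estimates. In (5) we add them and subtract the fully noisy product. This cancels the first-order randomized response noise, as in the linear noise cancellation of Chen and Peng [14].

**Lemma 4.** There are $\kappa=\tilde O(\sqrt n/\varepsilon)$ and $\delta=\tilde O(\sqrt n/\varepsilon^2)$ such that, with probability at least $1-\beta/2$, the following hold at every step $t$, with $s=t^-$.

1. $\|A_t-\hat A_t\|\le\kappa$.
2. For $r\in\{s,t\}$, the error $F_{t,r}=P_{t,r}-D_tA_r$ satisfies $|x^\top F_{t,r}\,x'|\le\delta\|x\|\|x'\|$ whenever each of $x,x'$ is a coordinate vector or a column of $A_s$ or $A_t$.

*Proof.* The matrix $D_i$ is determined before $X_i$ is drawn. Apply (F2) to $X_i-D_i$ conditionally on the past, take a union bound over $i$, and sum over $\mathcal I(t)$. This proves part 1, with failure probability $\beta/6$.

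The initial events of all Gaussian channels hold except with probability $\beta/6$. Condition on them. Expanding (5) gives
$$F_{t,r}=(X'_t-D_t)(A_r-\hat A_r)+N,$$
where $N$ has fresh independent $N(0,2\sigma^2)$ entries.

Now condition on the past, on $S_t$, and on $X_t$. This fixes $x$, $x'$ and $Y=A_r-\hat A_r$, while $X'_t$ and $N$ remain fresh. The quantity $x^\top(X'_t-D_t)Yx'$ is a linear form in independent centered variables bounded by $2M$. If $\|Y\|\le\kappa$, its coefficient vector has norm $\|x\|\|Yx'\|\le\kappa\|x\|\|x'\|$. Similarly, $x^\top Nx'$ has coefficient norm $\|x\|\|x'\|$.

There are $O(n^4)$ choices of $t,r,x,x'$. By (F1) and a union bound with total failure probability $\beta/6$, part 2 holds with $\delta=\tilde O(M\kappa+\sigma)$. $\square$

### 4.2 Maintaining walk counts

It remains to multiply the public products by one more private adjacency matrix. For this, each vertex $z$ runs one copy of Respond throughout the process, with budget $\varepsilon/3$ and failure probability $\beta/(2n)$. Let $\lambda=2HM\sqrt n$. The matrix $R$ of $z$ has the following rows:

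- the row $\lambda e_v^\top$, for every vertex $v$;
- the row $w\mapsto X_i(w,v)\,Z_j(z,w)$, for every vertex $v$ and all steps $i,j$ so far.

By (4), each column has squared norm at most $\lambda^2+2H\cdot2HnM^2=2\lambda^2$. So we take $\Gamma=\sqrt2\lambda$. The row space is all of $\mathbb R^n$.

For a public vector $g$, let $\mathrm{Ask}(z,r,g)$ be the answer of $z$ to the query $g\circ S_r(z,\cdot)$. It estimates $(A_rg)(z)$. The next lemma says that this answer is accurate whenever $g$ is close to a sum of adjacency matrices applied to short vectors.

**Lemma 5.** Assume part 1 of Lemma 4 and the accuracy guarantee of Theorem 1 at $z$. Let $r,r_1,r_2$ be at most the current step, and suppose that $g=A_{r_1}p_1+A_{r_2}p_2+d$. Then
$$|\mathrm{Ask}(z,r,g)-(A_rg)(z)|\le\tilde O\!\left(\frac{\sqrt n}{\varepsilon^2}\big(\|p_1\|+\|p_2\|\big)+\frac{\|d\|}{\varepsilon}\right).$$

*Proof.* Write $g=\hat A_{r_1}p_1+\hat A_{r_2}p_2+d'$. Then $\|d'\|\le\|d\|+\kappa(\|p_1\|+\|p_2\|)$. At coordinate $w$,
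$$(\hat A_{r_1}p_1)(w)\,S_r(z,w)=\sum_{i\in\mathcal I(r_1)}\ \sum_{j\in\mathcal I(r)}\ \sum_vp_1(v)\,X_i(w,v)Z_j(z,w).$$
This is a combination of rows of $R$ with coefficient norm at most $H\|p_1\|$. The same holds for $p_2$. The rows $\lambda e_v^\top$ represent $d'\circ S_r(z,\cdot)$ with coefficient norm at most $\|d'\|/\lambda$. Hence
$$\|g\circ S_r(z,\cdot)\|_R\le H(\|p_1\|+\|p_2\|)+\|d'\|/\lambda.$$
Apply Theorem 1, using $\lambda,\kappa=\tilde O(\sqrt n/\varepsilon)$. $\square$

The vectors $p_1,p_2,d$ may be private. They appear only in the analysis, since the responder computes its own minimum-norm representation.

**The Walks algorithm.** Fix a constant $k_0\ge3$. The algorithm keeps estimates $W_t^{(k)}$ of $A_t^k$, starting from $W_0^{(2)}=W_0^{(3)}=0$.

> **Algorithm 2: Walks, step $t$, with $s=t^-$**
>
> 1. The vertices publish $X_t$ and $X'_t$, and append the new rows to their responders.
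> 2. The vertices publish the Gaussian answers needed for (5). The curator sets
> $$E_t=P_{t,s}+P_{t,t}^\top,\qquad W_t^{(2)}=W_s^{(2)}+E_t.$$
> 3. For all $u,z$, set
> $$W_t^{(3)}(u,z)=W_s^{(3)}(u,z)+\mathrm{Ask}(z,s,P_{t,s}^\top e_u)+\mathrm{Ask}(u,t,E_te_z).$$
> 4. For $k=3,\dots,k_0-1$ and all $u,z$, set $W_t^{(k+1)}(u,z)=\mathrm{Ask}(u,t,W_t^{(k)}e_z)$.

**Theoretical analysis for Walks.** A vertex runs the inner loop of Respond by itself, so each step takes $k_0$ rounds. Each responder has $O(n^5)$ rows and receives at most $k_0n^3$ queries. Time and communication are therefore polynomial in $n$, counting real numbers, arithmetic operations and samples at unit cost.

**Theorem 2 (Main theorem).** Fix $k_0\ge3$, and let $\varepsilon\in(0,1]$. Walks satisfies $\varepsilon$-edge LDP. For every $n$-vertex graph, bipartite or not, and every adversary in Definition 3, the following bounds hold at all steps simultaneously with probability at least $1-\beta$:
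$$\|W_t^{(2)}-A_t^2\|_{\max}=\tilde O\!\left(\frac{\sqrt n}{\varepsilon^2}\right),\qquad\|W_t^{(k)}-A_t^k\|_{\max}=\tilde O\!\left(\frac{n^{k-2}}{\varepsilon^k}\right)\quad(3\le k\le k_0).$$
The hidden factors may depend on $k_0$.

*Proof.* *Privacy.* By (4), each bit of a neighbor list enters at most $4H$ randomized responses, for a total cost of $\varepsilon/3$. The Gaussian channel and the responder cost $\varepsilon/3$ each. Their norm bounds were proved for every possible transcript. So the total is $\varepsilon$.

For accuracy, assume the event of Lemma 4 and the guarantees of all $n$ responders. Together these have probability at least $1-\beta$.

*Length 2.* Since $D_t$ and $A_t$ are symmetric,
$$A_t^2-A_s^2=D_tA_s+(D_tA_t)^\top.$$
Hence
$$E_t=A_t^2-A_s^2+F_{t,s}+F_{t,t}^\top.\tag{6}$$
By Lemma 4, each entry of $E_t$ has error at most $2\delta$. Summing over $\mathcal I(t)$ bounds the error of $W_t^{(2)}$ by $2H\delta$.

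*Length 3.* We use the identity
$$A_t^3-A_s^3=(D_tA_s)A_s+A_t(A_t^2-A_s^2).$$
If the two answers in Line 3 were exact, their sum would be entry $(u,z)$ of
$$P_{t,s}A_s+A_tE_t=A_t^3-A_s^3+F_{t,s}A_s+A_tF_{t,s}+A_tF_{t,t}^\top.$$
Each entry of the last three matrices has the form $x^\top F_{t,r}\,x'$, where one of $x,x'$ is a coordinate vector and the other is a column of $A_s$ or $A_t$. By Lemma 4, the three terms contribute at most $3\delta\sqrt n=\tilde O(n/\varepsilon^2)$.

Next we bound the errors of the two answers. By the definition of $F_{t,s}$ and by (6),
$$P_{t,s}^\top e_u=A_s(D_te_u)+d_1,\qquad E_te_z=A_t(A_te_z)-A_s(A_se_z)+d_2,$$
where $\|d_1\|,\|d_2\|\le2\delta\sqrt n$. The three vectors in parentheses have norm at most $\sqrt n$. By Lemma 5, each answer has error
$$\tilde O(n/\varepsilon^2+\delta\sqrt n/\varepsilon)=\tilde O(n/\varepsilon^3).$$
So Line 3 estimates $A_t^3-A_s^3$ within $\tilde O(n/\varepsilon^3)$. The matrix $W_t^{(3)}$ is a sum of at most $H$ such estimates, which proves the claim for $k=3$.

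*Longer walks.* Suppose that $W_t^{(k)}$ has error at most $\alpha_k=\tilde O(n^{k-2}/\varepsilon^k)$. Then
$$W_t^{(k)}e_z=A_t(A_t^{k-1}e_z)+d,$$
where $\|A_t^{k-1}e_z\|\le n^{k-3/2}$ and $\|d\|_{\max}\le\alpha_k$. An exact answer in Line 4 would differ from $A_t^{k+1}(u,z)$ by at most $n\alpha_k$. By Lemma 5, the responder adds at most $\tilde O(n^{k-1}/\varepsilon^2+\sqrt n\,\alpha_k/\varepsilon)$. The total is $\tilde O(n^{k-1}/\varepsilon^{k+1})$. $\square$

### 4.3 Bitruss and tip decomposition

Let $G$ be bipartite, and let $d_t$ denote degrees in the graph with adjacency matrix $A_t$. Removing degenerate walks shows that a live edge $(u,z)$ lies in
$$A_t^3(u,z)-d_t(u)-d_t(z)+1\tag{7}$$
butterflies of that graph. A vertex $u$ lies in
$$\sum_{w\ne u}\binom{A_t^2(u,w)}2=\frac12\Big(A_t^4(u,u)-d_t(u)^2-\sum_{w\ne u}A_t^2(u,w)\Big)\tag{8}$$
butterflies. These counts are within $n$ of $A_t^3(u,z)$ and within $n^2$ of $A_t^4(u,u)/2$, respectively. In particular, step 1 of Walks already gives the butterfly counts of all edges within $\tilde O(n/\varepsilon^3)$, in three rounds.

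> **Algorithm 3: Peel**
>
> 1. Run step 1 of Walks with $k_0=4$, and set $\mathit{level}=0$.
> 2. While a pair in $U\times L$ is live:
>    - Choose such a pair $e$ with the smallest current estimate $W^{(3)}(e)$.
>    - Set $\mathit{level}=\max\{\mathit{level},W^{(3)}(e)\}$, and label $e$ with $\mathit{level}$.
>    - Delete $e$, and run the next step of Walks.
>
> For tip numbers, instead choose the unlabeled $u\in U$ with the smallest $W^{(4)}(u,u)/2$. Update the level with this value, label $u$, and delete the pairs in $\{u\}\times L$ one at a time.

**Theorem 3.** Let $\varepsilon\in(0,1]$. Both versions of Peel satisfy $\varepsilon$-edge LDP, and use $O(n^2)$ rounds and polynomial time. On every $n$-vertex bipartite graph, each has the following guarantee with probability at least $1-\beta$.

1. In the bitruss version, every edge has a label within $\alpha=\tilde O(n/\varepsilon^3)$ of its bitruss number. Moreover, for every $b>0$, the edges with label at least $b$ form a subgraph in which every edge lies in at least $b-\alpha$ butterflies.
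2. In the tip version, every vertex of $U$ has a label within $\tilde O(n^2/\varepsilon^4)$ of its tip number.

*Proof.* Deletions and labels are functions of the transcript, so privacy and costs follow from the analysis of Walks. By Theorem 2 and (7), with probability at least $1-\beta$, the estimate of every live edge is always within $\alpha$ of its current butterfly count.

Fix $b>0$. If the level never reaches $b$, no edge has label at least $b$. Otherwise, consider the first iteration in which it does. The live pairs in $U\times L$ at that moment are exactly those that receive a label of at least $b$. The smallest of their estimates is at least $b$, so every live edge lies in at least $b-\alpha$ butterflies of the live graph. This proves the subgraph claim. It also shows that no label exceeds the corresponding bitruss number by more than $\alpha$.

Conversely, let an edge $e$ have bitruss number $b$, witnessed by a subgraph $G'$. When the first edge of $G'$ is chosen for deletion, that edge still lies in at least $b$ butterflies. From then on the level is at least $b-\alpha$, and hence so is the label of $e$.

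For tip numbers, use (8). The same two arguments apply, with the unlabeled vertices of $U$ in place of the live edges. $\square$

## 5 Lower bounds

The lower bounds use standard arguments. They hold with a trusted curator and without any deletions. They are stated for central budget $2$, so they apply to every $\varepsilon$-edge LDP protocol with $\varepsilon\le1$.

**Theorem 4.** Let $n$ be sufficiently large. For each task below, every $2$-edge differentially private algorithm has the stated error with probability at least $1/9$ on some $n$-vertex bipartite graph:

1. $\Omega(n)$ for the bitruss number of one specified edge, for any layer sizes that are both at least $2$;
2. $\Omega(n^2)$ for the tip number of one specified vertex;
3. $\Omega(n^{k-2})$ for one specified entry of $A^k$, for fixed $k\ge3$;
4. $\Omega(\sqrt n)$ for the largest error among all common neighbor counts.

*Proof.* Suppose that a quantity differs by $\Delta$ on two graphs that differ in one edge. An algorithm cannot have error below $\Delta/2$ with probability above $8/9$ on both. Indeed, the two success events are disjoint, and $\frac89+\frac89e^{-2}>1$.

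For parts 1–3, take a complete bipartite graph and remove one edge $(u,v)$ with $u\in U$.

1. By symmetry, assume $|L|\ge n/2$. Let $u'\in U\setminus\{u\}$. The bitruss number of $(u',v)$ falls from $(|U|-1)(|L|-1)$ to at most $(|U|-2)(|L|-1)$.
2. Take $K_{m,m}$ with $m=\lfloor n/2\rfloor$, plus an isolated vertex if $n$ is odd. The tip number of $u$ falls from $(m-1)\binom m2$ to at most $(m-1)\binom{m-1}2$.
3. In the same graph, fix an endpoint $z$ in the layer that walks of length $k$ from $u$ reach. The removal destroys the $m^{k-2}$ such walks from $u$ to $z$ that start with $(u,v)$.

For part 4, we combine Hadamard queries [15] with a packing argument [16]. Let $m$ be a power of two with $n/5\le m\le(n-1)/2$, and let $s=m/2048$. A fixed $s$-subset of $[m]$ meets at most a $2^s(s/m)^{s/2}=512^{-s/2}$ fraction of all $s$-subsets in more than $s/2$ elements. A greedy choice therefore gives more than $e^{3s}$ subsets of size $s$ whose pairwise symmetric differences have size at least $s$.

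Let $L=[m]$. Join $w_1,\dots,w_m\in U$ to the positive positions of the rows of an $m\times m$ Hadamard matrix. Join one more vertex $u$ to a set $T$ from the family, and add isolated vertices to reach $n$.

For distinct $T,T'$, orthogonality gives a row whose inner product with $\mathbf 1_T-\mathbf 1_{T'}$ is at least $\sqrt s$ in absolute value. Since $|T|=|T'|$, the common neighbor counts of $u$ and the corresponding $w_j$ differ by at least $\sqrt s/2$. So estimates with error below $\sqrt s/4$ identify $T$.

Suppose this happens with probability above $8/9$ for every $T$. Each of these graphs is $s$ edges away from the graph in which $u$ is isolated. On that graph, more than $e^{3s}$ disjoint events would each have probability at least $\frac89e^{-2s}$, which is impossible. $\square$

**Summary of the errors.** The table gives worst-case additive errors for constant $\varepsilon\le1$.

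| Task | Edge LDP | Lower bound with a trusted curator |
|---|---|---|
| All bitruss numbers | $\tilde O(n)$ | $\Omega(n)$, for one number |
| All tip numbers | $\tilde O(n^2)$ | $\Omega(n^2)$, for one number |
| All walk counts of fixed length $k\ge3$, under deletions | $\tilde O(n^{k-2})$ | $\Omega(n^{k-2})$, for one count |
| All common neighbor counts, under deletions | $\tilde O(\sqrt n)$ | $\Omega(\sqrt n)$, for all counts |

A trusted curator can release one common neighbor count with constant error. Among fixed lengths $k\ge2$, length two is thus the only one at which releasing all counts locally costs polynomially more, in the worst case, than releasing one count centrally.

## 6 Related Work

**Counting under edge LDP.** He et al. [1] estimate the common neighbors of one pair, with a loss that depends on the two degrees. That is better than our bound for a single pair of low degree, but it does not cover all pairs or deletions. Triangle counting is studied in [17, 18]. Chen and Peng [14] determine the optimal dependence on $n$ for counting any fixed subgraph. For the total number of 4-cycles it is $n^{5/2}$, a factor $\sqrt n$ above the global sensitivity. Our results show that the butterfly counts of individual edges and vertices, and the decompositions built from them, have no such polynomial overhead.

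**Private decompositions.** Locally private core decomposition was introduced by Dhulipala et al. [19] and sharpened in [20]. There, peeling is driven by degrees, which each vertex can compute from its own list. A butterfly count also depends on edges that neither endpoint sees. Bitruss and tip decompositions without privacy are studied in [2, 3, 4].

**Private linear queries.** Respond combines the matrix mechanism [10], test-and-correct query answering [11, 12], and individual charging [9]. Nikolov, Tang and Ullman [21] give online factorization mechanisms for nonadaptive queries under approximate privacy. Nikolov and Tang [22] study the online release of adaptive linear queries, which is the subject of Section 3. We claim no priority for that section. We prove it in full because we need pure privacy and a growing matrix. Fitzsimons [23] obtained the square-root rate for offline query release under pure privacy, and Zou [8] made it efficient through the input smoothing on which Lemma 1 is based. The contribution of this paper is Theorems 2 and 3.

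## 7 Conclusion

One privacy budget suffices to maintain all walk counts of any fixed length under adaptive deletions. For constant $\varepsilon\le1$, this yields bitruss and tip decompositions under pure edge LDP whose worst-case errors match, up to polylogarithmic factors, those of a trusted curator releasing a single number.

The results are theoretical: the logarithmic factors and polynomial costs are large, and we report no experiments. It remains open whether $n$ can be replaced by the maximum degree, and how few rounds suffice.
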